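\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,algorithm,algorithmic}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{myDef}{Definition}
\newtheorem{assum}{Assumption}
\newcommand{\K}{\mathcal{K}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Optimal Dynamic Regret over Strongly Convex Sets\\ and the Number of Linear Optimizations It Requires}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For convex losses over a strongly convex set, Wan and Zhang obtained $O(T^{2/3})$ regret in $T$ rounds with one linear optimization per round, and Mhammedi obtained $\widetilde O(\sqrt T)$ with two. Both bounds concern a fixed comparator. We give a deterministic algorithm that uses at most one linear optimization per round and has regret $O(\sqrt{T(1+P)})$ against every comparator sequence, where $P$ is the unknown path length of the sequence. This rate is optimal even when projections are allowed. The algorithm has an analogous guarantee on every time interval. We then determine how many linear optimizations are needed. For $1\le P\le T$ and a total of $N\le T$ calls, the dimension-free minimax dynamic regret is $\sqrt{TP}+T\min\{1,P/N\}^{4/7}$, up to one logarithmic factor in the second term. Hence $\widetilde\Theta(T^{7/8}P^{1/8})$ calls are necessary and sufficient to match projection-based algorithms. The lower bound holds for randomized learners and oblivious losses.
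\end{abstract}

\section{Introduction}
In online convex optimization (OCO), a learner picks $x_t$ from a convex set $\K\subset\R^d$ and then observes a convex loss $f_t$, for $t=1,\dots,T$. For an interval $I\subseteq[T]$ and comparators $u_t\in\K$, the \emph{dynamic regret} and the \emph{path length} are
\[
R_I=\sum_{t\in I}\big(f_t(x_t)-f_t(u_t)\big),\qquad P_I=\sum_{t:\;t,t+1\in I}\|u_{t+1}-u_t\|.
\]
We write $R_T$ and $P_T$ when $I=[T]$. Static regret is the case $P_T=0$. With projections onto $\K$, the optimal bound is $\Theta(\sqrt{T(1+P_T)})$ \cite{ZLZ18}.

Projection-free algorithms access $\K$ through a linear optimization oracle, which is often much cheaper than a projection. On general sets this has a price: with one call per round, the dimension-free static regret is $\Theta(T^{3/4})$ \cite{HK12,WGKT26,Agg26}. Wan and Zhang \cite{WZ21} showed that strong convexity of $\K$ lowers the regret to $O(T^{2/3})$. Mhammedi \cite{Mha22} lowered it to $\widetilde O(\sqrt T)$ with two calls per round. Placing his algorithm in the interval scheme of \cite{DGS15} gives dynamic regret $\widetilde O(\sqrt T+T^{2/3}P_T^{1/3})$ with $O(\log T)$ calls per round, which is polynomially worse than what projections achieve.

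We close this gap, with the same losses, sets and oracle budget as in the main theorem of \cite{WZ21}. One call per round gives $R_T=O(\sqrt{T(1+P_T)})$ for all comparator sequences at once. We also find the trade-off between dynamic regret and the total number of calls, which is governed by the exponent $4/7$. Table~\ref{tab} lists the results.

The algorithm follows a regularized leader and repeatedly removes from the cumulative gradient a vector that is normal to $\K$ near the leader. Removal keeps the memory of the algorithm short. Because $\K$ is curved, it also contributes a negative term to the regret. The regularizer is strongly curved near a moving center, so that the leader seldom has to be recomputed, and it grows only linearly far from the center, so that jumps of the comparator are cheap. The negative term pays for the time that the leader spends away from the center.

\begin{table}[t]
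\centering\small
\begin{tabular}{|l|l|l|l|}
\hline
Result & Oracle calls & Comparator & Regret\\ \hline
Wan and Zhang \cite{WZ21} & 1 per round & fixed & $O(T^{2/3})$\\
Mhammedi \cite{Mha22} & 2 per round & fixed & $\widetilde O(\sqrt T)$\\ \hline
Theorem~\ref{thm1} & 1 per round & arbitrary & $O(\sqrt{T(1+P_T)})$\\
Theorem~\ref{thm1} & 1 per round & arbitrary, on any $I$ & $O(\sqrt{|I|(\log T+P_I)})$\\
Theorem~\ref{thm2} & $N$ in total & $P_T\le P$ & $O(\sqrt{TP})+\widetilde O(T(P/N)^{4/7})$\\
Theorem~\ref{thm3} & $N$ in total & $P_T\le P$ & $\Omega(\sqrt{TP}+T(P/N)^{4/7})$\\ \hline
\end{tabular}
\caption{Convex Lipschitz losses over strongly convex sets. In the last two rows, $1\le P\le N\le T$.}
\label{tab}
\end{table}

\section{Related Work}
Hazan and Kale \cite{HK12} introduced online Frank--Wolfe. Its $T^{3/4}$ rate was recently shown to be optimal on general sets by Weibel et al.\ \cite{WGKT26} and by Aggarwal \cite{Agg26}, who also treats a total budget of calls. Our lower bound borrows from both. From \cite{WGKT26} we take a hidden chain of points that share a walk and have private coordinates. From \cite{Agg26} we take phases with fresh coordinate blocks and a norm penalty in the loss. The new parts are the curvature of the set and the nested time scales that keep the comparator's path short.

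For offline optimization over strongly convex sets, Garber and Hazan \cite{GH15} proved a faster rate for Frank--Wolfe. Grimmer and Liu \cite{GL26} and Pokutta \cite{Pok26} obtained optimal rates by acceleration. Our inner solver follows \cite{Pok26} in applying an accelerated method to a dual problem.

In changing environments, Zhang et al.\ \cite{ZLZ18} obtained optimal dynamic regret with projections, and Cutkosky \cite{Cut20} obtained it on all intervals up to logarithms. With linear optimization over general sets, Garber and Kretzu \cite{GK22} proved $O(T^{3/4})$ regret on all intervals, and Wang et al.\ \cite{Wang24} proved dynamic regret $O(T^{3/4}(1+P_T)^{1/4})$. Wan et al.\ \cite{WZS23} study smooth losses and compete with the per-round minimizers. Lu et al.\ \cite{Lu23} obtain near-optimal interval regret with a membership oracle.

Two further ideas have precedents. Regularizers with nearly linear growth are used for dynamic regret in \cite{JC22}. Our update of the center balances movement against a hitting cost, as in \cite{CGW18}.

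\section{Main Results}
After the preliminaries, we describe a base algorithm for a single time scale. We then combine several copies of it within one call per round, and finally consider smaller budgets.

\subsection{Preliminaries}
All norms are Euclidean, $\B$ is the unit ball, and $[a]_+=\max\{a,0\}$.

\begin{myDef}\label{def}
A convex set $\K$ is $\alpha$-strongly convex if, for all $x,y\in\K$ and $\gamma\in[0,1]$, it contains the ball of radius $\frac\alpha2\gamma(1-\gamma)\|x-y\|^2$ around $\gamma x+(1-\gamma)y$.
\end{myDef}

An oracle call on $w\ne0$ returns $v(w)=\arg\max_{x\in\K}\ip wx$. We put $v(0)=0$ and $\sigma(w)=\ip w{v(w)}$. We work in the following normalization.

\begin{assum}\label{a1}
For a known $\kappa\ge2$, the set $\K$ is compact and $(2/\kappa)$-strongly convex, and $\kappa^{-1}\B\subseteq\K\subseteq\B$.
\end{assum}
\begin{assum}\label{a2}
Each $f_t$ is convex, and the learner observes $z_t\in-\partial f_t(x_t)$ with $\|z_t\|\le1$.
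\end{assum}

This covers $G$-Lipschitz losses on any compact $\alpha$-strongly convex set of diameter $D$, as in \cite[Lemma 2.3]{Pok26}. Such a set has $\alpha D\le2$ and contains a ball of radius $\alpha D^2/8$. The answers to two opposite queries are therefore at least $\alpha D^2/4$ apart, and the ball of radius $\alpha^3D^4/128$ around their midpoint is feasible. After spending two rounds on these queries, translating and scaling, Assumption~\ref{a1} holds with $\kappa=128/(\alpha D)^3$. In the original units, our bounds are multiplied by $GD$ and path lengths are divided by $D$. Throughout, $O(\cdot)$ hides only polynomial factors in $\kappa$.

By convexity, $R_I\le\sum_{t\in I}\ip{z_t}{u_t-x_t}$. Applying Definition~\ref{def} to $u$ and $v(w)$, and letting the weight of $u$ tend to zero, gives
\begin{equation}\label{curv}
\ip w{u-v(w)}\le-\kappa^{-1}\|w\|\,\|u-v(w)\|^2\qquad\text{for all }u\in\K.
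\end{equation}

\subsection{A Leader with a Moving Center}
The base algorithm has a memory parameter $H>0$ and a radius $\nu\in(0,1]$. For a center $c\in\K$, define
\[
\phi(w)=\begin{cases}\dfrac{\sigma(w)^2+H^2}{2H}&\text{if }\sigma(w)\le H,\\[4pt] \sigma(w)&\text{otherwise,}\end{cases}
\qquad
\Omega_c(x)=H\Big(\|x-c\|-\nu\ln\Big(1+\frac{\|x-c\|}\nu\Big)\Big).
\]
One oracle call evaluates $\nabla\phi(w)=\min\{1,\sigma(w)/H\}\,v(w)$, which lies in $\K$. With $\phi^*$ the convex conjugate of $\phi$, our potential is
\[
\Phi_c(\theta)=\max_x\big\{\ip\theta x-\phi^*(x)-\Omega_c(x)\big\}.
\]
We call the maximizer $x_c(\theta)$ the leader, and we set $w_c(\theta)=\theta-\nabla\Omega_c(x_c(\theta))$. The first lemma bounds the cost of computing them.

\begin{lem}\label{solver}
Let $b=1/(2\cdot10^5\kappa^4)$. Given $\theta$ and $c\in\K$, one can compute $w$ and $a=\nabla\phi(w)$ with
\[
\|w-w_c(\theta)\|\le b\nu^2H/\kappa,\qquad \|a-x_c(\theta)\|\le b\nu^2,
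\]
using a number $m(\nu)=O(\nu^{-1/2}\ln(e/\nu))$ of oracle calls and $O(d)$ arithmetic per call.
\end{lem}

Algorithm~\ref{alg} computes one approximate leader per block of rounds. Its remaining parameters are
\[
\beta=\frac1{48\kappa^3},\qquad \lambda=b\nu,\qquad B=\lambda H,\qquad \eta=\frac{2\cdot10^4\kappa^4}H.
\]

\begin{algorithm}[t]
\caption{Leader with a Moving Center}\label{alg}
\begin{algorithmic}[1]
\STATE \textbf{Input:} $H$ and $\nu\in(0,1]$ such that $B\ge1$
\STATE \textbf{Initialization:} $\theta_0=\theta_1=c_1=w_1=a_1=0$
\FOR{blocks $k=1,2,\dots$}
\IF{$\|\theta_k\|\ge2\kappa H$ (the block is \emph{heavy})}
\STATE $d_k=\beta\lambda w_k$ and $c_{k+1}=c_k+\frac{\beta\lambda}8\|a_k-c_k\|(a_k-c_k)$
\ELSE
\STATE $d_k=0$ and $c_{k+1}=c_k$ (the block is \emph{light})
\ENDIF
\STATE During this block, compute $(w_{k+1},a_{k+1})$ from $(\theta_k,c_{k+1})$ by Lemma~\ref{solver}
\STATE $s=0$
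\WHILE{$\|s\|<B$}
\STATE $\tau=\eta\,[\,\|s\|/\kappa-\ip{a_k}s\,]_+$
\STATE In the next round $t$, play $x_t=(1-\tau)a_k+\tau s/(\kappa\|s\|)$, or $x_t=a_k$ if $s=0$
\STATE Observe $z_t$ and set $s=s+z_t$
\ENDWHILE
\STATE $s_k=s$ and $\theta_{k+1}=\theta_k+s_k-d_k$
\ENDFOR
\end{algorithmic}
\end{algorithm}

The plays are feasible because $0\le\tau\le2\eta B\le1/5$. The centers are convex combinations of points of $\K$. A completed block lasts at least $B$ rounds, and the output of the solver is not used until the block ends. Hence, for any positive integer $g$,
\begin{equation}\label{sched}
\text{if }B\ge g\,m(\nu),\text{ one call in each round of a fixed residue class modulo }g\text{ suffices.}
\end{equation}

\begin{lem}\label{base}
Under Assumption~\ref{a1}, for any vectors $z_t\in\B$, any interval $I$ and any $u_t\in\K$, Algorithm~\ref{alg} satisfies
\[
\sum_{t\in I}\ip{z_t}{u_t-x_t}\le450\kappa^3H(1+P_I)+\frac{6\cdot10^4\kappa^4|I|}H+\nu^2|I|.
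\]
\end{lem}

\subsection{One Call per Round}
Let $H_0\ge4$ be a sufficiently large polynomial in $\kappa$. Put $H_\ell=32^\ell H_0$, and let $L\ge1$ be the first index with $H_L\ge\sqrt T$. For each $\ell\in[L]$, we run Algorithm~\ref{alg} with $H=H_\ell$ and $\nu=H_\ell^{-1/2}$. Copy $\ell$ calls the oracle only in rounds $t\equiv2^{\ell-1}\pmod{2^\ell}$. These sets of rounds are disjoint.

All copies receive the same $z_t$. We combine their plays $x_t^\ell$ by Prod with several learning rates \cite{GSE14}, with an additive term as in fixed share \cite{HW98}. Starting from $W_1^\ell=\pi_\ell=2^{\ell-L-1}$, we set
\begin{equation}\label{meta}
x_t=\frac{\sum_\ell(W_t^\ell/H_\ell)\,x_t^\ell}{\sum_\ell W_t^\ell/H_\ell},\qquad
W_{t+1}^\ell=W_t^\ell\Big(1+\frac{\ip{z_t}{x_t^\ell-x_t}}{H_\ell}\Big)+\frac{\pi_\ell}T.
\end{equation}

\begin{thm}\label{thm1}
Under Assumptions~\ref{a1} and~\ref{a2}, this deterministic algorithm uses at most one oracle call, one subgradient and $O(d\ln(eT))$ arithmetic per round. For all $u_1,\dots,u_T\in\K$ and all intervals $I\subseteq[T]$,
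\[
R_T=O\big(\sqrt{T(1+P_T)}\big),\qquad R_I=O\big(\sqrt{|I|(\ln(eT)+P_I)}\big).
\]
\end{thm}

The case $P_T=0$ improves the dependence on $T$ in \cite{WZ21,Mha22}. Our constants have a worse dependence on the curvature than theirs, and unlike the line search of \cite{WZ21}, our algorithm needs to know a bound on the curvature.

\subsection{Fewer Calls}
When a bound $P$ on the path length is given, a single copy of Algorithm~\ref{alg} can be tuned to any budget.

\begin{thm}\label{thm2}
Let $1\le P\le T$ and $N\in[T]$. Under Assumptions~\ref{a1} and~\ref{a2}, there is a deterministic algorithm with at most $N$ calls in total, and at most one per round, such that whenever $P_T\le P$,
\[
R_T=O\Big(\sqrt{TP}+T\min\{1,P/N\}^{4/7}\ln(e+N/P)\Big).
\]
\end{thm}

The exponent $4/7$ cannot be improved. In the next theorem the learner may randomize, choose the times of its calls adaptively, and observe each loss in full. It knows $\kappa$, obtains all other information about $\K$ from the oracle, and must play feasible points.

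\begin{thm}\label{thm3}
There is an absolute constant $c_0>0$ with the following property. Let $1\le P\le T$ and $N\ge1$. In some dimension $d=\mathrm{poly}(T,N)$, for every learner that makes at most $N$ calls, there are a set satisfying Assumption~\ref{a1} with $\kappa=300$, a fixed sequence of convex $1$-Lipschitz losses, and comparators with $P_T\le P$, such that
\[
\mathbb E[R_T]\ge c_0\Big(\sqrt{TP}+T\min\{1,P/N\}^{4/7}\Big).
\]
\end{thm}

The two terms are equal at $N=T^{7/8}P^{1/8}$. Up to logarithmic factors, this is the number of calls needed for the optimal dynamic regret.

\section{Theoretical Analysis}
We derive Theorems~\ref{thm1} and~\ref{thm2} from Lemma~\ref{base} and then prove that lemma. The appendix contains the remaining proofs.

\subsection{Proof of Theorem~\ref{thm1}}
Copy $\ell$ has $B=bH_\ell^{1/2}$, $m(\nu)=O(H_\ell^{1/4}\ln H_\ell)$ and $g=2^\ell\le H_\ell^{1/5}$. Since $\frac14+\frac15<\frac12$, condition \eqref{sched} holds for all $\ell$ once $H_0$ is a large enough polynomial in $\kappa$. So the schedule is valid, and $B\ge1$.

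Let $q_t^\ell=\ip{z_t}{x_t^\ell-x_t}\in[-2,2]$. By \eqref{meta}, $\sum_\ell W_t^\ell q_t^\ell/H_\ell=0$. Hence $\sum_\ell W_t^\ell\le2$ for all $t\le T+1$. Let $I$ start at round $t_0$. From $\ln(1+y)\ge y-y^2$ for $|y|\le1/2$, we get
\[
\sum_{t\in I}q_t^\ell\le H_\ell\ln(2/W_{t_0}^\ell)+4|I|/H_\ell.
\]
Adding Lemma~\ref{base} with $\nu^2=1/H_\ell$ gives, for every $\ell\in[L]$,
\begin{equation}\label{each}
R_I\le H_\ell\ln(2/W_{t_0}^\ell)+O\big(H_\ell(1+P_I)+|I|/H_\ell\big).
\end{equation}
For the first claim take $I=[T]$ and $A=1+P_T$. For the second take $A=\ln(eT)+P_I$. Let $h=\sqrt{|I|/A}\le\sqrt T$. If $h<H_1$, then $R_I\le2|I|\le2H_1\sqrt{|I|A}$.

Otherwise $H_L\le32\sqrt T$, and we choose $\ell$ with $h\le H_\ell\le32h$. The last term of \eqref{each} is then $O(\sqrt{|I|A})$. For the first claim, $W_1^\ell=\pi_\ell$, so the first term is at most $32^{\ell-L}H_L(L-\ell+2)=O(\sqrt T)$. For the second claim, $W_{t_0}^\ell\ge\pi_\ell/T$, so the first term is $O(h\ln(eT))=O(\sqrt{|I|A})$. \hfill$\square$

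\subsection{Proof of Theorem~\ref{thm2}}
If $N\le P$, playing $0$ gives $R_T\le T$. Otherwise, run Algorithm~\ref{alg} with
\[
\nu=(P/N)^{2/7},\qquad g=\lceil T/N\rceil,\qquad H=\sqrt{T/P}+\frac{g\,m(\nu)}{b\nu},
\]
calling the oracle only in rounds divisible by $g$. There are at most $N$ such rounds, and \eqref{sched} holds. By Lemmas~\ref{solver} and~\ref{base},
\[
R_T=O\Big(\sqrt{TP}+\frac{TP}N\nu^{-3/2}\ln\frac e\nu+\nu^2T\Big).
\]
Both $(P/N)\nu^{-3/2}$ and $\nu^2$ equal $(P/N)^{4/7}$. \hfill$\square$

\subsection{Proof of Lemma~\ref{base}}
We use the following properties of the potential.

\begin{lem}\label{pot}
The function $\phi$ is convex, and $\nabla\phi$ is $(\kappa/H)$-Lipschitz. For $c,c'\in\K$ and all $\theta,\theta'$:
\begin{enumerate}
\item[(a)] $\nabla\Phi_c(\theta)=x_c(\theta)=\nabla\phi(w_c(\theta))\in\K$, and $\|w_c(\theta)-\theta\|\le H$.
\item[(b)] $\|\theta\|/\kappa-2H\le\Phi_c(\theta)\le\|\theta\|+H/2$, and $|\Phi_c(\theta)-\Phi_{c'}(\theta)|\le H\|c-c'\|$.
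\item[(c)] If $x_c(\theta)$ and $x_c(\theta')$ are within distance $r$ of $c$, then
\[
\|x_c(\theta)-x_c(\theta')\|\le\min\Big\{\kappa,\frac{(\nu+r)^2}\nu\Big\}\frac{\|\theta-\theta'\|}H.
\]
\end{enumerate}
\end{lem}

Write $\Phi_k=\Phi_{c_k}(\theta_k)$ and $r_k=\|a_k-c_k\|\le2$. A completed block has $B\le\|s_k\|\le2B$. Any sum of consecutive vectors $z_t$ within one block has norm at most $3B$. The pair $(w_k,a_k)$ satisfies the bounds of Lemma~\ref{solver} for the input $(\theta_{k-1},c_k)$. This includes $k=1$, since $x_0(0)=w_0(0)=0$.

\paragraph{Step 1: the state is bounded.}
We show by induction that
\begin{equation}\label{bounded}
\|\theta_k\|\le3H/\beta,\qquad \|\theta_k-\theta_{k-1}\|\le6B,\qquad \|w_k-\theta_k\|\le2H.
\end{equation}
The third bound follows from the second, Lemma~\ref{solver} and Lemma~\ref{pot}(a), because $7B\le H$. After a light block, the first two bounds are immediate. In a heavy block, $\|d_k\|\le\beta\lambda(3H/\beta+2H)\le4B$, which gives the second bound. The first follows from
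\[
\|\theta_{k+1}\|\le(1-\beta\lambda)\|\theta_k\|+2\beta\lambda H+2B\le3H/\beta.
\]

\paragraph{Step 2: the change of the potential.}
Let $\theta$ lie on the segment from $\theta_k$ to $\theta_{k+1}$, so that $\|\theta-\theta_{k-1}\|\le12B$. By Lemma~\ref{solver} and the first bound in Lemma~\ref{pot}(c), both $x_{c_k}(\theta)$ and $x_{c_k}(\theta_{k-1})$ are within $13\kappa\lambda\le\nu$ of $a_k$. They are therefore within $r_k+\nu$ of $c_k$. The second bound in Lemma~\ref{pot}(c) now gives
\[
\|x_{c_k}(\theta)-a_k\|\le12b(2\nu+r_k)^2+b\nu^2\le100b(\nu^2+r_k^2).
\]
Integrate $\nabla\Phi_{c_k}$ along the segment, and apply Lemma~\ref{pot}(b) to the change of center. Since $600b\le\beta/8$,
\begin{equation}\label{change}
\big|\Phi_{k+1}-\Phi_k-\ip{a_k}{s_k-d_k}\big|\le E_k:=\min\Big\{78\kappa\lambda B,\ \frac{\beta B}8(\nu^2+r_k^2)\Big\}+\frac{\beta B}8r_k^2\,\mathbf 1\{k\text{ heavy}\}.
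\end{equation}

\paragraph{Step 3: from rounds to blocks.}
Let $g_k(s)=\|s\|/\kappa-\ip{a_k}s$ and $\psi_k(s)=\frac\eta2[g_k(s)]_+^2$. The function $g_k$ is $2$-Lipschitz. Thus, in a round with current sum $s$,
\[
\psi_k(s+z_t)-\psi_k(s)\le\tau\big(g_k(s+z_t)-g_k(s)\big)+2\eta\le\ip{z_t}{x_t-a_k}+3\eta.
\]
For $s\ne0$, the last step uses $\|s+z\|\le\|s\|+\ip sz/\|s\|+\|z\|^2/(2\|s\|)$ and $\tau\le2\eta\|s\|$. For $s=0$ we have $\tau=0$.

Let $I'$ be the part of $I$ in block $k$, and let $\bar u_k$ be the comparator in the first round of $I'$. Let $s'$ and $s''$ be the values of $s$ before and after $I'$. Summation by parts gives $\sum_{t\in I'}\ip{z_t}{u_t-\bar u_k}\le3BP_{I'}$. Therefore
\[
\sum_{t\in I'}\ip{z_t}{u_t-x_t}\le\ip{s''-s'}{\bar u_k-a_k}+\psi_k(s')-\psi_k(s'')+3BP_{I'}+3\eta|I'|.
\]
At most two of the parts $I'$ are not whole completed blocks. For each of them, the first three terms on the right sum to at most $6B+2\eta B^2\le7B$.

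From now on, $k$ ranges over the completed blocks contained in $I$, for which $s'=0$ and $s''=s_k$. Since $s_k=\theta_{k+1}-\theta_k+d_k$, inequality \eqref{change} gives
\[
\ip{s_k}{\bar u_k-a_k}\le\ip{\theta_{k+1}-\theta_k}{\bar u_k}+(\Phi_k-\Phi_{k+1})+E_k+\ip{d_k}{\bar u_k-a_k}.
\]
By \eqref{bounded} and summation by parts, the first terms sum to at most $(3H/\beta)(2+P_I)$. By Lemma~\ref{pot}(b), the second terms sum to at most $3H/\beta+3H$. As $3/\beta=144\kappa^3$, we obtain
\begin{equation}\label{split}
\sum_{t\in I}\ip{z_t}{u_t-x_t}\le440\kappa^3H(1+P_I)+3\eta|I|+S_{\rm heavy}+S_{\rm light},
\end{equation}
where
\[
S_{\rm heavy}=\sum_{k\text{ heavy}}\big(E_k+\ip{d_k}{\bar u_k-a_k}\big),\qquad
S_{\rm light}=\sum_{k\text{ light}}E_k-\sum_k\psi_k(s_k).
\]

\paragraph{Step 4: curvature pays for heavy blocks.}
In a heavy block, $\|w_k\|\ge2\kappa H-2H\ge\kappa H$. So $\sigma(w_k)\ge H$ and $a_k=v(w_k)$. With $\delta_k=\|\bar u_k-a_k\|$, inequality \eqref{curv} gives $\ip{d_k}{\bar u_k-a_k}\le-\beta B\delta_k^2$. Hence
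\[
E_k+\ip{d_k}{\bar u_k-a_k}\le B\nu^2+\beta B(r_k^2/4-\delta_k^2).
\]
The new center is a convex combination of $c_k$ and $a_k$ with weight $\beta\lambda r_k/8$ on $a_k$. Also $\|c_k-\bar u_k\|\ge r_k-\delta_k$. By convexity of the norm,
\[
\|c_k-\bar u_k\|-\|c_{k+1}-\bar u_k\|\ge\frac{\beta\lambda}8r_k(r_k-2\delta_k)\ge\frac{\beta\lambda}4\Big(\frac{r_k^2}4-\delta_k^2\Big).
\]
The left side vanishes in light blocks, and its sum over all $k$ is at most $2+P_I$. There are at most $|I|/B$ blocks, so
\begin{equation}\label{heavy}
S_{\rm heavy}\le\nu^2|I|+4H(2+P_I).
\end{equation}

\paragraph{Step 5: the moves within blocks pay for light blocks.}
Call block $k$ \emph{aligned} if $\ip{a_k}{s_k}\ge B/(2\kappa)$, and let $M$ be the number of blocks that are not aligned. Each of these has $g_k(s_k)\ge B/(2\kappa)$, so
\begin{equation}\label{gain}
\sum_k\psi_k(s_k)\ge\frac{\eta B^2M}{8\kappa^2}=2500\kappa^2\lambda BM.
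\end{equation}
We count the light blocks using $\Psi_k=\min\{\Phi_k,3\kappa H\}$, which lies in an interval of length $4\kappa H$. By Lemma~\ref{pot}(a,b), every block has $\Phi_{k+1}\ge\Phi_k-7B$, and hence $\Psi_{k+1}\ge\Psi_k-7B$.

Consider an aligned block. If $\Phi_k>4\kappa H$, then $\Psi_{k+1}=\Psi_k$. Otherwise Lemma~\ref{pot}(b) gives $\|\theta_k\|\le5\kappa^2H$, so $\|d_k\|\le6\beta\kappa^2B=B/(8\kappa)$. Moreover, $E_k\le78\kappa\lambda B+\beta B/2\le B/(8\kappa)$. Then \eqref{change} gives $\Phi_{k+1}\ge\Phi_k+B/(4\kappa)$.

Thus no aligned block decreases $\Psi$. An aligned light block has $\Phi_k\le2\kappa H+H/2$, so it increases $\Psi$ by at least $B/(4\kappa)$. There are therefore at most $16\kappa^2H/B+28\kappa M$ aligned light blocks, and at most $16\kappa^2H/B+29\kappa M$ light blocks in all. Each has $E_k\le78\kappa\lambda B$. With \eqref{gain},
\begin{equation}\label{light}
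S_{\rm light}\le1248\kappa^3B+(2262-2500)\kappa^2\lambda BM\le H.
\end{equation}
Substituting \eqref{heavy} and \eqref{light} into \eqref{split} proves the lemma. \hfill$\square$

\section{Conclusion and Future Work}
Over strongly convex sets, one linear optimization per round gives the same dynamic regret rate as projections. For $1\le P\le N\le T$, a budget of $N$ calls adds a term of order $T(P/N)^{4/7}$.

A logarithmic gap remains between Theorems~\ref{thm2} and~\ref{thm3}. It comes from solving each inner problem from scratch, and warm starts may remove it. We have not determined the trade-off for path lengths much smaller than the diameter, or the best dependence on $\kappa$.

\begin{thebibliography}{99}\small
\bibitem{Agg26} V. Aggarwal. Sharp oracle-regret tradeoffs for projection-free online convex optimization. arXiv:2610.00254, 2026.
\bibitem{Beck17} A. Beck. \emph{First-Order Methods in Optimization}. SIAM, 2017.
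\bibitem{CGW18} N. Chen, G. Goel, and A. Wierman. Smoothed online convex optimization in high dimensions via online balanced descent. COLT, 2018.
\bibitem{Cut20} A. Cutkosky. Parameter-free, dynamic, and strongly-adaptive online learning. ICML, 2020.
\bibitem{DGS15} A. Daniely, A. Gonen, and S. Shalev-Shwartz. Strongly adaptive online learning. ICML, 2015.
\bibitem{GSE14} P. Gaillard, G. Stoltz, and T. van Erven. A second-order bound with excess losses. COLT, 2014.
\bibitem{GH15} D. Garber and E. Hazan. Faster rates for the Frank--Wolfe method over strongly-convex sets. ICML, 2015.
\bibitem{GK22} D. Garber and B. Kretzu. New projection-free algorithms for online convex optimization with adaptive regret guarantees. COLT, 2022.
\bibitem{GL26} B. Grimmer and N. Liu. Lower bounds for linear minimization oracle methods optimizing over strongly convex sets. arXiv:2602.22608, 2026.
\bibitem{HK12} E. Hazan and S. Kale. Projection-free online learning. ICML, 2012.
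\bibitem{HW98} M. Herbster and M. Warmuth. Tracking the best expert. \emph{Machine Learning}, 32, 1998.
\bibitem{JC22} A. Jacobsen and A. Cutkosky. Parameter-free mirror descent. COLT, 2022.
\bibitem{Lu23} Z. Lu, N. Brukhim, P. Gradu, and E. Hazan. Projection-free adaptive regret with membership oracles. ALT, 2023.
\bibitem{Mha22} Z. Mhammedi. Exploiting the curvature of feasible sets for faster projection-free online learning. arXiv:2205.11470, 2022.
\bibitem{Pok26} S. Pokutta. The optimal $T^{-4}$ rate for linear-oracle optimization over strongly convex sets. arXiv:2612.16902, 2026.
\bibitem{WZ21} Y. Wan and L. Zhang. Projection-free online learning over strongly convex sets. AAAI, 2021. arXiv:2010.08177.
\bibitem{WZS23} Y. Wan, L. Zhang, and M. Song. Improved dynamic regret for online Frank--Wolfe. COLT, 2023.
\bibitem{Wang24} Y. Wang et al. Non-stationary projection-free online learning with dynamic and adaptive regret guarantees. AAAI, 2024. arXiv:2305.11726.
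\bibitem{WGKT26} J. Weibel, P. Gaillard, W. Koolen, and A. Taylor. An $\Omega(T^{3/4})$ lower bound for projection-free online learning with linear minimization oracles. arXiv:2610.37845, 2026.
\bibitem{WS16} B. Woodworth and N. Srebro. Tight complexity bounds for optimizing composite objectives. NeurIPS, 2016.
\bibitem{ZLZ18} L. Zhang, S. Lu, and Z.-H. Zhou. Adaptive online learning in dynamic environments. NeurIPS, 2018.
\end{thebibliography}

\appendix
\section{Proof of Lemma~\ref{pot}}
The function $\phi$ is a convex nondecreasing function of $\sigma\ge0$. It is therefore convex, with subgradient $\gamma v(w)$ at $w$, where $\gamma=\min\{1,\sigma(w)/H\}$. The outer function has a $(1/H)$-Lipschitz derivative, and $\sigma$ is $1$-Lipschitz. Put $\Delta=w'-w$ and $\delta=\|v(w')-v(w)\|$. By \eqref{curv} and $\|w\|\ge\gamma H$,
\begin{align*}
\phi(w')-\phi(w)-\ip{\gamma v(w)}\Delta
&\le\gamma\ip{w+\Delta}{v(w')-v(w)}+\frac{\|\Delta\|^2}{2H}\\
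&\le\|\Delta\|\gamma\delta-\frac H\kappa(\gamma\delta)^2+\frac{\|\Delta\|^2}{2H}
\le\frac{\kappa+2}{4H}\|\Delta\|^2\le\frac\kappa{2H}\|\Delta\|^2.
\end{align*}
So $\phi$ is differentiable with a $(\kappa/H)$-Lipschitz gradient, and $\phi^*$ is $(H/\kappa)$-strongly convex. Since $\sigma\le\phi\le\sigma+H/2$, the domain of $\phi^*$ is $\K$.

Direct differentiation gives
\begin{equation}\label{hess}
\nabla\Omega_c(x)=\frac{H(x-c)}{\nu+\|x-c\|},\qquad
\frac{H\nu}{(\nu+\|x-c\|)^2}\,\mathrm{Id}\preceq\nabla^2\Omega_c(x)\preceq\frac H\nu\,\mathrm{Id}.
\end{equation}
In particular, $\Omega_c$ is convex and $H$-Lipschitz, and $0\le\Omega_c\le2H$ on $\K$.

The potential $\Phi_c$ is the conjugate of the $(H/\kappa)$-strongly convex function $\phi^*+\Omega_c$. Its gradient is thus $x_c(\theta)$, and this map is $(\kappa/H)$-Lipschitz. The optimality condition is $w_c(\theta)\in\partial\phi^*(x_c(\theta))$. This proves (a) and the first bound in (c).

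Part (b) follows from $\phi-2H\le\Phi_c\le\phi$, from $\|\theta\|/\kappa\le\sigma(\theta)\le\|\theta\|$, and from $|\Omega_c-\Omega_{c'}|\le H\|c-c'\|$.

Finally, let $x=x_c(\theta)$ and $x'=x_c(\theta')$ be within distance $r$ of $c$. By monotonicity of $\partial\phi^*$ and \eqref{hess},
\[
\ip{\theta-\theta'}{x-x'}\ge\ip{\nabla\Omega_c(x)-\nabla\Omega_c(x')}{x-x'}\ge\frac{H\nu}{(\nu+r)^2}\|x-x'\|^2.
\]
This gives the second bound in (c). \hfill$\square$

\section{Proof of Lemma~\ref{solver}}
Let $F(w)=\phi(w)+\Omega_c^*(\theta-w)$. The point $w^*=w_c(\theta)$ minimizes $F$, because $\nabla\phi(w^*)=x_c(\theta)\in\partial\Omega_c^*(\theta-w^*)$. By \eqref{hess}, $F$ is $(\nu/H)$-strongly convex.

We use the guarantee of FISTA \cite[Theorem 10.34]{Beck17}. Suppose $F$ is the sum of a convex function with $\Lambda$-Lipschitz gradient and a proper closed convex function. Then $i\ge1$ iterations from $w^0$, each with one gradient and one proximal step, give
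\[
F(w^i)-F(w^*)\le2\Lambda\|w^0-w^*\|^2/(i+1)^2.
\]
Here $\Lambda=\kappa/H$, so $\lceil4\sqrt{\kappa/\nu}\rceil$ iterations halve the distance to $w^*$. Start at $\theta$, which is within $H$ of $w^*$, and perform $\lceil\log_2(\kappa/(b\nu^2))\rceil$ such runs in succession. This gives the required $w$. One more call gives $a=\nabla\phi(w)$, and $\|a-x_c(\theta)\|\le(\kappa/H)\|w-w^*\|\le b\nu^2$.

The proximal steps need no oracle calls. By Moreau's identity they reduce to proximal steps for $\Omega_c$, and by \eqref{hess} these amount to solving a scalar quadratic equation. \hfill$\square$

\section{Proof of Theorem~\ref{thm3}}
The notation of this section is independent of Algorithm~\ref{alg}. It suffices to prove the bound for each of the two terms separately.

The term $\sqrt{TP}$ is standard \cite{ZLZ18}. Take $\K=\B$ and $f_t(x)=\pm\ip ex$, with a fixed unit vector $e$ and independent uniform signs. Split the rounds into $\lceil P/2\rceil$ nearly equal segments, and use the better of $\pm e$ on each. The path length is at most $P$, and Khintchine's inequality gives expected regret $\Omega(\sqrt{TP})$.

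For the second term, set
\[
n=\big\lceil2\max\{1,N/P\}^{1/7}\big\rceil,\qquad \epsilon=n^{-4},\qquad W=\lceil Pn^2\rceil,\qquad M=Wn^4.
\]
Then $\epsilon\ge\min\{1,P/N\}^{4/7}/81$ and $N/n\le M/128$. We prove a bound of $\Omega(\epsilon T)$. If $T<M\le2Pn^6$, then $\epsilon T\le\sqrt{TP}$ and we are done. So assume $T\ge M$.

The game consists of $W$ \emph{windows}. Each window has $n^2$ \emph{stages}, each stage has $n^2$ \emph{phases}, and each phase has $\lfloor T/M\rfloor$ rounds. Stages are numbered consecutively by $j\in[Wn^2]$. Any remaining rounds have zero loss and are ignored.

\paragraph{The set.}
Fix a unit vector $e_0$. For each stage $j$, draw unit vectors
\[
y_j,\qquad a_{j,k}\quad(k\in[n^2+1]),\qquad e_{j,i}\quad(i\in[n^3]).
\]
They are independent, and each is uniform on the sphere of its own coordinate block of dimension $d_0$. The blocks are orthogonal to each other and to $e_0$. Put $k(i)=\lceil i/n\rceil$ and $e_{j,n^3+1}=0$.

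We define points with associated radii. The \emph{base} $-e_0$ has radius $1/4$. The \emph{hub} $0$ has radius $3\epsilon/100$. \emph{Chain} $j$ consists of the points
\[
p_{j,i}=\epsilon\Big(2y_j+\sum_{k\le k(i)}a_{j,k}+\sqrt n\,e_{j,i}\Big)
\quad\text{with radii}\quad\frac\epsilon{100}\Big(2-\frac{i-1}{n^3}\Big),\qquad i\in[n^3+1].
\]
Note that $\|p_{j,i}\|^2\le\epsilon^2(5+n^2+n)\le\epsilon$.

For a probability distribution $\xi$ on all these points, let $p(\xi)$ be the mean point and $\rho(\xi)$ the mean radius. Let $\xi_0$ be the mass of the base and $\xi_j$ the mass of chain $j$. Let $h$ denote a vector with components $h_{j,k}$ in the blocks of the $a_{j,k}$, and zero elsewhere. Define $\K$ as the set of all sums $p(\xi)+h+s$ such that
\begin{equation}\label{set}
\|h_{j,k}\|\le\epsilon(1-\xi_j)\ \text{ for all }j,k,\qquad
\|s\|+\|s\|^2\le Q(\xi,h):=\rho(\xi)-\frac{\|p(\xi)\|^2+\|h\|^2}{1000}.
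\end{equation}
This set is compact and convex. It contains $-e_0+\frac15\B$. It lies in $18\B$, since $\|p(\xi)\|\le1$, $\|h\|^2\le250$ and $\|s\|\le1/4$.

To check strong convexity, take $x,x'\in\K$ and mix their representations with weights $\gamma$ and $1-\gamma$. Because of the three squared norms, the last constraint of \eqref{set} holds for the mixture with slack at least $\Delta=\gamma(1-\gamma)\|x-x'\|^2/3000$. In particular $\Delta\le1/4$. The function $r+r^2$ is $2$-Lipschitz on $[0,1/2]$, so any vector of norm at most $\Delta/2$ can be added to $s$. Thus $\K$ is $(1/3000)$-strongly convex.

The image of $\K$ under $x\mapsto(x+e_0)/20$ satisfies Assumption~\ref{a1} with $\kappa=300$. It therefore suffices to work with $\K$ itself, $2$-Lipschitz losses and path length at most $20P$. This changes the regret by a constant factor.

\paragraph{Losses and comparators.}
Let $\Pi$ be the projection onto the blocks of all the $e_{j,i}$. In phase $k$ of stage $j$, the loss is the $2$-Lipschitz convex function
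\[
f(x)=\|\Pi x\|-\ip{e_0+y_j+a_{j,k}}x.
\]
The comparator in stage $j$ is
\[
u^{(j)}=\epsilon(2y_j+a_{j,n^2+1})+\epsilon\sum_{j'}\sum_{k\le n^2}a_{j',k},
\]
where $j'$ ranges over the stages of the current window. It equals $p_{j,n^3+1}+h$, where $h$ collects the terms with $j'\ne j$. Since $\|h\|^2\le n^4\epsilon^2=\epsilon$, it satisfies \eqref{set} with $s=0$. Its loss is $-3\epsilon$.

The first part of $u^{(j)}$ moves by at most $4\epsilon$ per stage, and the second by at most $2\sqrt\epsilon$ per window. The path length is therefore at most $6W/n^2\le12P$.

We claim that every $x\in\K$ satisfies
\begin{equation}\label{two}
f(x)\ge-3.1\epsilon\qquad\text{and}\qquad f(x)\ge-2.09\epsilon-\ip{a_{j,k+1}}x.
\end{equation}
Write $x=p(\xi)+h+s$, and note that $3\|s\|\le3\rho(\xi)\le\xi_0+0.09\epsilon$. For $z=e_0+y_j+a_{j,k}$ we have $\ip z{p(\xi)}\le-\xi_0+3\epsilon\xi_j$ and $\ip zh\le\epsilon(1-\xi_j)$. Since $f(x)\ge-\ip zx$ and $\|z\|\le3$, the first bound follows.

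For the second, let
\[
\bar z=z-a_{j,k+1}-n^{-1/2}\sum_{i:\,k(i)=k}e_{j,i}.
\]
Then $\|\bar z\|\le3$ and $f(x)\ge-\ip{\bar z}x-\ip{a_{j,k+1}}x$. Every point of chain $j$ has inner product exactly $2\epsilon$ with $\bar z$, so $\ip{\bar z}{p(\xi)}=-\xi_0+2\epsilon\xi_j$. Also $\ip{\bar z}h\le2\epsilon(1-\xi_j)$. Hence $\ip{\bar z}x\le2.09\epsilon$, which proves \eqref{two}.

\paragraph{A call advances one chain by one point.}
During stage $j$ we keep a pointer $i\in[n^3+1]$, initially $1$. At the start of phase $k$ it becomes $\max\{i,(k-1)n+1\}$. After each call it becomes $\min\{i+1,n^3+1\}$. The \emph{revealed} vectors are those of earlier stages, together with $y_j$, the $a_{j,k}$ with $k\le k(i)$, and the $e_{j,i'}$ with $i'<i$. The other random vectors are \emph{hidden}.

Call a vector $w$ \emph{blind} if its projection onto the span of the hidden vectors has norm at most $\zeta\|w\|$, where $\zeta=n^{-7}/1000$. Let $\K_{j,i}\subseteq\K$ be the set obtained by allowing no mass on later chains or on the points $p_{j,i'}$ with $i'>i$. It is strongly convex by the argument above.

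We claim that the maximizer over $\K$ of a blind unit query $w$ lies in $\K_{j,i}$. Suppose that a representation of the maximizer puts mass $\mu>0$ on forbidden points. Move the forbidden mass of chain $j$ to $p_{j,i}$, move the mass of later chains to the hub, and keep $h$. The constraints on $h$ still hold, and $\rho(\xi)$ increases by at least $\mu n^{-7}/100$.

Expand $p(\xi)$ in $e_0$ and the random vectors. Every coordinate is unchanged or becomes zero, except the one along $e_{j,i}$, whose square increases by at most $2\mu\epsilon^2n=2\mu n^{-7}$. So $Q$ increases by at least $0.008\mu n^{-7}$. The best choice of $s$ is $rw$ with $r+r^2=Q$, and $dr/dQ\ge2/3$. Hence $\ip ws$ can be increased by at least $\mu n^{-7}/200$.

Meanwhile, $p(\xi)$ changes by a vector of norm at most $2\mu$ in the hidden span. This costs at most $2\mu\zeta=\mu n^{-7}/500$. The objective has strictly increased, which is a contradiction. The claim follows.

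\paragraph{Randomized learners.}
We use a coupling in the manner of \cite{WS16,WGKT26}. In an ideal game, the learner is cut off after $N$ calls, and each nonzero query is answered by its maximizer over the current $\K_{j,i}$. In both games the zero query is answered by $-e_0$.

The constraints on $h$ do not involve the random vectors. So $\K_{j,i}$ depends only on vectors that are revealed once the call has been made. The losses seen so far also depend only on revealed vectors. Thus, in the ideal game, each query and each play is determined by the learner's seed and the currently revealed vectors. Conditionally on these, the hidden vectors remain independent and uniform.

The squared projection of such a vector $w$ onto the hidden span has conditional expectation at most $\|w\|^2/d_0$. Take $d_0=\lceil2(T+N)/\zeta^2\rceil$. By Markov's inequality and a union bound, all queries and plays are blind with probability at least $1/2$. On this event, the claim and induction over the calls show that the real game coincides with the ideal one.

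\paragraph{Counting phases.}
Call phase $k$ of stage $j$ \emph{solved} if the pointer of that stage exceeds $kn$ by the end of the phase. Until then, all jumps of the pointer land at or below $(k-1)n+1$. A solved phase therefore requires $n$ calls made in stage $j$ at pointers $i$ with $k(i)=k$. Different phases require different calls, so at most $N/n\le M/128$ phases are solved.

In an unsolved phase, $a_{j,k+1}$ stays hidden. A blind feasible play then has $|\ip{a_{j,k+1}}{x_t}|\le18\zeta\le0.01\epsilon$, so by \eqref{two} its regret is at least $0.9\epsilon$. By \eqref{two} again, every round has regret at least $-0.1\epsilon$ on every outcome. Therefore
\[
\mathbb E[R_T]\ge M\Big\lfloor\frac TM\Big\rfloor\epsilon\Big(\frac12\cdot\frac{127}{128}-\frac1{10}\Big)\ge\frac{\epsilon T}6.
\]
Some fixed choice of the random vectors attains this bound in expectation over the learner's seed alone. That choice fixes the set, the losses and the comparators. \hfill$\square$

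\end{document}
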